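# Zero-free annuli for stable batch-arrival queues with mixing semi-Markov services

Claude

*Autonomous unpublished manuscript*

**Abstract.** The queue length in the stable $M^X/G/1$ queue with semi-Markov service times is governed by the zeros of $\det(zI-A(z))$ in the open unit disc. Earlier work counts these zeros. We bound them, uniformly in the load, the number of customer types, and the batch-size and service-time distributions.

Let $\sigma$ and $\omega$ be the norm and the numerical radius of the transition operator of the types, acting on the mean-zero functions in $L^2$ of its stationary law. If the service time and the next type are conditionally independent given the current type, then every zero satisfies $|z|\le\sigma$, and products of zeros are bounded by products of singular values. For an arbitrary semi-Markov kernel with an irreducible aperiodic type chain, every zero satisfies $1-|z|^2>(1-\omega^2)^2/64$. The first bound, and the exponent in the second, are optimal at every load.

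Both annuli remain regions of invertibility of $zI-A(z)$ on a general type space, provided $\sigma<1$, respectively $\omega<1$. Under these conditions we obtain the stationary queue length distribution from one contour integral and one linear system, whose inverse has norm at most $2$.

**Keywords:** batch arrivals, $M^X/G/1$ queue, semi-Markov service times, location of zeros, maximal correlation, general type space.

## 1 Introduction

Semi-Markov service times are a standard way to model dependence between successive services. They arise, for example, when vehicles on a minor road wait for gaps in the same major stream [3]. A detailed model may need many customer types, or a continuum of them. It is therefore useful to know which parts of the analysis remain under control as the number of types grows and the load approaches one.

The model goes back to Gaver [12] and Neuts [17]. Neuts and Çinlar [8] analysed the queue length under hypotheses on the zeros of a determinant. Abhishek, Boon, Boxma and Núñez-Queija [1] allowed batch arrivals and removed these hypotheses. Their central results, Propositions 6 and 8, count the zeros for $N$ types: $\det(zI-A(z))$ has $N-1$ zeros in the open unit disc and one at $z=1$, and its transient counterpart has $N$ zeros in the open disc. The heavy-traffic limit was subsequently studied in [2].

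For general $M/G/1$-type chains, Gail, Hantler and Taylor [11] gave a complete count, including the periodic cases with additional zeros on the unit circle. The independence of the resulting equations is treated in [10], and the continuous-level analogue of the count in [15]. The zeros are also the eigenvalues of Neuts' first passage matrix $G$ [5, 18]. For general phase spaces there are solutions in terms of implicitly defined operators [16, 22]. It is also known that ladder chains inherit recurrence and ergodicity properties from the driving chain [4, 9]. To our knowledge, none of these results bounds the distance from the zeros to the unit circle in terms of the type chain alone.

In this paper we prove such bounds for stable queues. Theorem 1 gives two annuli on which $zI-A(z)$ is invertible, with explicit bounds on the inverse, for any standard Borel type space.

- In the general model of [1], the annulus is $\kappa<|z|<1$, where $\kappa$ is a one-step maximal correlation. It equals $\sigma$ when the number of arrivals and the next type are conditionally independent given the current type.
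- For Poisson batch arrivals, any semi-Markov kernel and $\omega<1$, the annulus is $0<1-|z|^2\le(1-\omega^2)^2/64$. For a finite irreducible type chain, $\omega<1$ is just aperiodicity.

For finitely many types, Theorem 2 supplements both counts of [1] with sharp inequalities involving all the zeros.

A further contribution is a root-free formula for the stationary distribution, valid whenever one of the two annuli is nonempty (Theorem 3). For Poisson batch arrivals, the number of quadrature points needed to evaluate it is bounded in terms of $\omega$ and the required accuracy only. Replacing roots by contour integrals is an established idea for scalar generating functions [7, 19], and the inverse of the kernel is known to be related to occupation matrices [20]. What is new here is a contour known in advance, together with the uniform estimates.

The proofs rest on a quadratic identity and a related inequality. These are probabilistic forms of the Pick condition of tangential interpolation theory [6], with the stability condition acting as a boundary condition at $z=1$. No interpolation theory is needed to read them.

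Section 2 describes the model. Section 3 establishes the annuli, and Section 4 treats finitely many types. The stationary distribution is derived in Section 5, and Section 6 gives uniform estimates for Poisson batch arrivals. The examples in Section 7 show that the bounds are sharp.

## 2 Model description

As in [1], we describe first the queue with Poisson batch arrivals and then a more general recursion.

### 2.1 The $M^X/G/1$ queue with semi-Markov service times

Batches arrive in a Poisson process of rate $\lambda$. Their sizes are independent copies of an integer $B\ge1$ with finite mean and generating function $B(z)$. Customer $n$ has a type $J_n$ in a standard Borel space $S$, and a service time $T_n\ge0$. Given $J_n$ and the past, the law of $(T_n,J_{n+1})$ depends only on $J_n$. Types and service times are independent of the arrival process.

Let $A_n$ be the number of arrivals during service $n$. Given $(J_n,T_n,J_{n+1})$, it has generating function $\exp(-\lambda T_n(1-B(z)))$. We call this the *Poisson model*.

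### 2.2 General model

In the *general model*, the conditional law of $(A_n,J_{n+1})\in\{0,1,\dots\}\times S$, given $J_n$ and the past, is an arbitrary kernel depending on $J_n$. The queue length after departure $n$ satisfies
$$
X_n=X_{n-1}-1+A_n+B_n1_{\{X_{n-1}=0\}},\tag{2.1}
$$
where the $B_n$ are independent copies of $B$, independent of the sequence $(A_n,J_n)$.

Let $P$ be the transition kernel of the types, and let $\mu$ be an invariant probability for $P$. If $S$ is finite, we assume that $P$ is irreducible. Write $(J,A,J')$ for $(J_1,A_1,J_2)$ when $J_1$ has law $\mu$. **Throughout, we assume that**
$$
\rho:=\mathbb E[A]<1 .
$$
Put $a_0=\mathbb P(A=0)$, so that $a_0\ge1-\rho>0$. In the Poisson model, Jensen's inequality gives
$$
a_0=\mathbb E[e^{-\lambda T_1}]\ge e^{-\rho}>e^{-1}.\tag{2.2}
$$

Let $H$ be the complex space $L^2(\mu)$, with $\langle u,v\rangle=\int u\bar v\,d\mu$. Write $\mu v=\int v\,d\mu$, $Qv=v-\mu v$ and $H_0=QH$. For $|z|\le1$ define
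$$
(A(z)v)(J)=\mathbb E[z^Av(J')\mid J],\qquad M(z)=zI-A(z).
$$
The operator $A(z)$ is a contraction on $H$ and is analytic in $|z|<1$. For finite $S$, $M(z)$ is the matrix studied in [1].

### 2.3 Measures of dependence

Two constants depend on the type chain alone:
$$
\sigma=\|P|_{H_0}\|,\qquad \omega=\sup\{|\langle Pw,w\rangle|:w\in H_0,\ \|w\|\le1\}.
$$
We put $\gamma=1-\omega^2$. For finite $S$, equality in the Cauchy–Schwarz inequality shows that $\omega=1$ exactly when $P|_{H_0}$ has an eigenvalue of modulus one. Thus $\omega<1$ exactly when $P$ is aperiodic.

A third constant involves the arrivals. Define operators from $H$ to the square integrable random variables by
$$
Kv=\mathbb E[v(J')\mid J,A],\qquad \hat Kv=\mathbb E[v(J)\mid J',A],
$$
and let
$$
\kappa=\min\{\|K|_{H_0}\|,\ \|\hat K|_{H_0}\|\}.
$$
These two norms are maximal correlations [21], and $\omega\le\sigma\le\kappa\le1$.

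If $A$ and $J'$ are conditionally independent given $J$, then $Kv=(Pv)(J)$, and hence $\kappa=\sigma$. In the Poisson model this holds whenever $T_n$ and $J_{n+1}$ are conditionally independent given $J_n$.

We shall also use the reversed triple $(J',A,J)$. Reversal preserves $\rho,a_0,\sigma,\omega$ and the Poisson structure, and it interchanges $K$ and $\hat K$. The reversed model satisfies
$$
\hat M(\bar z)=M(z)^*.\tag{2.3}
$$

## 3 The zero-free annuli

**Theorem 1.** *Let $\rho<1$.*

*(a) In the general model, $M(z)$ is invertible for $\kappa<|z|\le1$, $z\ne1$, and*
$$
\|M(z)^{-1}\|\le\frac{26}{a_0\,|1-z|^2\,(|z|^2-\kappa^2)} .
$$

*(b) In the Poisson model with $\omega<1$, $M(z)$ is invertible for $0<1-|z|^2\le\gamma^2/64$, and*
$$
\|M(z)^{-1}\|\le\frac{500}{|1-z|^2\,(1-|z|^2)} .
$$
*If in addition $S$ is finite, then $M(z)$ is also invertible for $|z|=1$, $z\ne1$.*

Fix $z\neq1$ with $|z|\le1$, and fix $v\in H$. We use the notation
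$$
\delta=1-|z|^2,\qquad c=\mu v,\qquad w=Qv,\qquad h=M(z)v,
$$
and introduce the quadratic form
$$
\Phi(v)=\mathbb E\Big[\,|z^Av(J')-zv(J)|^2+\delta\sum_{y=0}^{A-1}|z^yv(J')-c|^2\Big].\tag{3.1}
$$
There are four steps. Step 1 shows that $\Phi(v)\le\delta\|w\|^2$, up to a term involving $h$. Steps 2 and 3 bound $\Phi(v)$ from below in the two models, and Step 4 compares the bounds.

**Step 1: An identity for $\Phi$.**

**Proposition 1.** *In the general model,*
$$
\Phi(v)+\delta(1-\rho)|c|^2=\delta\|w\|^2+2\operatorname{Re}\Big\langle h,\ zw-\frac{1-z}{1-\bar z}\,c\Big\rangle .\tag{3.2}
$$
*In particular, $\Phi(v)\le\delta\|w\|^2+2\|h\|\,\|v\|$.*

*Proof.* We have $A(z)v=zv-h$, and both $J$ and $J'$ have law $\mu$. Therefore
$$
\begin{aligned}
\mathbb E|z^Av(J')-zv(J)|^2&=\mathbb E|z^Av(J')|^2-|z|^2\|v\|^2+2\operatorname{Re}\langle h,zv\rangle,\\
\mathbb E\Big[\delta\sum_{y<A}|z^yv(J')|^2\Big]&=\|v\|^2-\mathbb E|z^Av(J')|^2,\\
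\mathbb E\sum_{y<A}z^yv(J')&=\frac{c-\mu(zv-h)}{1-z}=c+\frac{\mu h}{1-z}.
\end{aligned}
$$
Expanding the squares in the sum in (3.1) gives
$$
\Phi(v)=\delta\|v\|^2-\delta(2-\rho)|c|^2+2\operatorname{Re}\Big\langle h,\ zv-\frac{\delta c}{1-\bar z}\Big\rangle .
$$
This is (3.2), because $\|v\|^2=\|w\|^2+|c|^2$ and $z-\delta/(1-\bar z)=-(1-z)/(1-\bar z)$. The vector paired with $h$ in (3.2) has squared norm $|z|^2\|w\|^2+|c|^2\le\|v\|^2$, which proves the last assertion. ∎

**Step 2: A lower bound in the general model.**

**Proposition 2.** $\Phi(v)\ge\|w\|^2-\|Kw\|^2$.

*Proof.* Condition on $(J,A)$. Each square in (3.1) has the form $|z^yv(J')-b|^2$, with $y$ and $b$ determined by $(J,A)$. Its conditional mean is at least $|z|^{2y}\operatorname{Var}(v(J')\mid J,A)$. Since
$$
|z|^{2A}+\delta\sum_{y<A}|z|^{2y}=1,
$$
we get $\Phi(v)\ge\mathbb E\operatorname{Var}(v(J')\mid J,A)=\|w\|^2-\|Kw\|^2$. ∎

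**Step 3: A lower bound in the Poisson model.**

The number of arrivals may reveal much about the next type, and then Proposition 2 is weak. For short services we use instead the randomness of the arrivals in the first term of (3.1). For long services we use the second term.

**Proposition 3.** *In the Poisson model, if $0<\delta\le1/64$, then*
$$
\Phi(v)\ \ge\ \frac{\sqrt\delta}{7}\,\mathbb E|v(J')-zv(J)|^2\ \ge\ \frac{\gamma\sqrt\delta}{7}\,\|w\|^2 .
$$

*Proof.* Let $(Y_s)$ be a compound Poisson process of rate one with jumps distributed as $B$. Put $Z_s=z^{Y_s}$ and $\phi_s=\mathbb E Z_s=e^{-s(1-B(z))}$.

Condition on $(J,T_1,J')$, and write $t=\lambda T_1$, $p=v(J')$ and $q=zv(J)$. The conditional mean of the bracket in (3.1) is
$$
\Phi_t=|\phi_tp-q|^2+|p|^2\operatorname{Var}Z_t+\delta F,\qquad F=\mathbb E\sum_{y<Y_t}|z^yp-c|^2 .\tag{3.3}
$$
Set
$$
\beta=B(|z|^2),\qquad \tau=t(1-\beta),\qquad \eta=\mathbb E|1-z^B|^2,\qquad D=|1-\phi_t|^2 .
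$$
Since $B\ge1$, we have $\tau\ge t\delta$. Also $\mathbb E|Z_s|^2=e^{-s(1-\beta)}$ and $\eta=1-2\operatorname{Re}B(z)+\beta$. It follows that
$$
\operatorname{Var}Z_t=e^{-\tau}(1-e^{-t\eta}),\qquad D\le\min\{4,\ t^2\eta\}.\tag{3.4}
$$
The bound on $D$ uses $|1-e^{-x}|\le|x|$ for $\operatorname{Re}x\ge0$, and $|1-B(z)|^2\le\eta$.

Next we bound $F$. Split the sum in (3.3) according to the jumps of $Y$. The compensation formula gives
$$
F=\int_0^t\mathbb E\sum_{y<B}|z^yZ_sp-c|^2\,ds,
$$
where $B$ is independent of $Y$. Pair the times $s$ and $s+t/2$, and use $|x-c|^2+|x'-c|^2\ge|x-x'|^2/2$. By independence of increments,
$$
F\ge\frac{|p|^2}{2}\cdot\frac{1-\beta}{\delta}\cdot\mathbb E|1-Z_{t/2}|^2\int_0^{t/2}e^{-s(1-\beta)}\,ds .
$$
Since $1-\phi_t=(1-\phi_{t/2})(1+\phi_{t/2})$, we have $\mathbb E|1-Z_{t/2}|^2\ge|1-\phi_{t/2}|^2\ge D/4$. Hence
$$
\delta F\ge\tfrac18\,|p|^2D\,(1-e^{-\tau/2}).\tag{3.5}
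$$

Put $\varepsilon=\sqrt\delta\le1/8$, and recall that $1-e^{-x}\ge x(1-x/2)$ for $x\ge0$. We distinguish two cases.

If $\tau\ge3\varepsilon$, then (3.5) gives
$$
\delta F\ge\tfrac18\cdot\tfrac{3\varepsilon}{2}\cdot\tfrac{29}{32}\,|p|^2D\ge\tfrac{\varepsilon}{6}|p|^2D .
$$

If $\tau<3\varepsilon$, then $t<3/\varepsilon$, so (3.4) gives $t\eta\ge\varepsilon D/3$. As $\varepsilon D/3\le1/6$,
$$
\operatorname{Var}Z_t\ge(1-3\varepsilon)(1-e^{-\varepsilon D/3})\ge\tfrac58\cdot\tfrac{\varepsilon D}{3}\cdot\tfrac{11}{12}\ge\tfrac{\varepsilon}{6}D .
$$

In both cases $\Phi_t\ge|\phi_tp-q|^2+\frac\varepsilon6|p-\phi_tp|^2$. The Cauchy–Schwarz inequality yields
$$
|p-q|^2\le(1+6/\varepsilon)\Phi_t\le(7/\varepsilon)\Phi_t .
$$
Taking expectations proves the first inequality of the proposition. The second follows from
$$
\mathbb E|v(J')-zv(J)|^2\ge\mathbb E|w(J')-zw(J)|^2\ge(1+|z|^2-2|z|\omega)\|w\|^2\ge(1-\omega^2)\|w\|^2.\qquad∎
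$$

**Step 4: Proof of Theorem 1.**

In case (a) we may assume, by (2.3), that $\kappa=\|K|_{H_0}\|$, and we put $g=1-\kappa^2$. In case (b) we put $g=\gamma\sqrt\delta/7$. For $z$ in the respective annulus, Propositions 2 and 3 give
$$
\Phi(v)\ge g\|w\|^2,\qquad \delta<g\le1 .\tag{3.6}
$$
Together with Proposition 1, this implies
$$
\frac{\Phi(v)}{g}\le\frac{2\|h\|\,\|v\|}{g-\delta}.\tag{3.7}
$$

To control $c$, write
$$
c(z^A-z)=\big(z^Av(J')-zv(J)\big)-\big(z^Aw(J')-zw(J)\big).
$$
Take $L^2$ norms, and restrict the left side to $\{A=0\}$. This gives
$$
\sqrt{a_0}\,|1-z|\,|c|\le\sqrt{\Phi(v)}+2\|w\|\le3\sqrt{\Phi(v)/g}.
$$
Since $a_0|1-z|^2\le4$, we obtain $\|v\|^2=|c|^2+\|w\|^2\le13\,\Phi(v)/(g\,a_0|1-z|^2)$. By (3.7),
$$
\|v\|\le\frac{26}{a_0|1-z|^2(g-\delta)}\,\|M(z)v\| .\tag{3.8}
$$

In case (a), $g-\delta=|z|^2-\kappa^2$. Moreover $(A(z)w)(J)=\mathbb E[z^AKw\mid J]$, so $\|A(z)Q\|\le\kappa<|z|$. Thus $M(z)$ differs from the invertible operator $zI-A(z)Q$ by an operator of rank at most one. It is injective by (3.8), hence invertible, and (3.8) is the stated bound.

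In case (b), $\gamma\ge8\sqrt\delta$ gives $g-\delta\ge\delta/7$. Inequality (3.8) also holds in the reversed model. By (2.3), both $M(z)$ and its adjoint are bounded below, so $M(z)$ is invertible. The stated bound follows from (2.2), as $26\cdot7e<500$.

Finally, in case (b), let $S$ be finite, $|z|=1$, $z\ne1$ and $M(z)v=0$. Then $\Phi(v)=0$ by (3.2), so $z^Av(J')=zv(J)$ almost surely. Since $\mathbb P(A=0\mid J,J')>0$, we have $v(J')=zv(J)$ almost surely. Hence $Pv=zv$ and $\mu v=0$, and $\omega<1$ forces $v=0$. ∎

## 4 Finitely many customer types: steady-state and transient zeros

In this section $S=\{1,\dots,N\}$. Let $\kappa_1\ge\dots\ge\kappa_{N-1}$ be the singular values of $K|_{H_0}$. If $A$ and $J'$ are conditionally independent given $J$, these are the singular values of $P|_{H_0}$. Zeros are always listed with multiplicity, in order of nonincreasing modulus.

**Theorem 2.** *Consider the general model with $N$ types and $\rho<1$.*

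*(a) The function $\det M(z)$ has $n\le N-1$ zeros $z_1,\dots,z_n$ in $|z|<1$, and*
$$
|z_1\cdots z_m|\le\kappa_1\cdots\kappa_m,\qquad 1\le m\le n .\tag{4.1}
$$
*We have $n=N-1$ if $z=1$ is the only zero on the unit circle. This is the case if $\kappa<1$, and also in the Poisson model with aperiodic $P$.*

*(b) For complex $r$ with $|r|<1$, the $N$ zeros $z_0(r),\dots,z_{N-1}(r)$ of $\det(zI-rA(z))$ in $|z|<1$ satisfy*
$$
|z_0(r)\cdots z_m(r)|\le|r|^{m+1}\kappa_1\cdots\kappa_m,\qquad 0\le m\le N-1 .\tag{4.2}
$$

*Both parts also hold with the singular values of $\hat K|_{H_0}$. In particular, at most one of the zeros in (b) has modulus greater than $|r|\sqrt\kappa$.*

The counts are known [1, 11]; the new statements are the inequalities. The proof has three steps, the first of which recalls the classical link with the matrix $G$ [5, 18].

**Step 1: The zeros as eigenvalues.**

Let $n^*$ be the first $n$ with $\sum_{l\le n}(A_l-1)=-1$. It is almost surely finite, because $\rho<1$. For $|r|\le1$ put
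$$
G_r(i,j)=\mathbb E\big[r^{n^*}1_{\{J_{n^*+1}=j\}}\mid J_1=i\big].
$$
Write $A(z)=\sum_kA^{[k]}z^k$. Conditioning on the first step gives
$$
G_r=r\sum_{k\ge0}A^{[k]}G_r^k .\tag{4.3}
$$

**Proposition 4.** *If $|r|<1$ or $r=1$, the zeros of $\det(zI-rA(z))$ in $|z|<1$ are the eigenvalues of $G_r$ in that disc, with multiplicities. The counts in Theorem 2 hold.*

*Proof.* By (4.3),
$$
zI-rA(z)=\Big(I-r\sum_{k\ge1}A^{[k]}\sum_{l<k}z^lG_r^{k-1-l}\Big)(zI-G_r).\tag{4.4}
$$
The series converges uniformly on $|z|\le1$, since $\mathbb E[A]<\infty$ and the absolute row sums of $G_r$ are at most $|r|$.

For $|r|<1$ the determinant does not vanish on the unit circle, because $\|A(z)\|\le1$. Deforming $r$ to $0$ shows that it has exactly $N$ zeros in the disc. By (4.4), the $N$ eigenvalues of $G_r$ account for all of them.

The matrix $I-P$ has rank $N-1$, so its adjugate is a nonzero multiple of $\mathbf 1\mu$. By Jacobi's formula, the left derivative of $\det M$ at $1$ is a nonzero multiple of $\mu(I-A'(1))\mathbf 1=1-\rho$. Hence $\det M$ is not identically zero. By (4.4), the eigenvalue $1$ of the stochastic matrix $G_1$ is simple.

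Letting $r\uparrow1$ and applying Hurwitz's theorem proves the first assertion for $r=1$. Any other eigenvalue of $G_1$ on the unit circle is a zero of $\det M$, again by (4.4). Together with Theorem 1, this gives the counts. ∎

**Step 2: An inequality for the powers of $G_r$.**

Let $V$ be the sum of the generalized eigenspaces of $G_r$ belonging to eigenvalues in $|z|<1$.

**Proposition 5.** *For $v\in V$,*
$$
\sum_{x\ge0}\big(\|G_r^xv\|^2-\|rKG_r^xv\|^2\big)\le
\begin{cases}\|v\|^2,&|r|<1,\\ \|Qv\|^2,&r=1.\end{cases}
$$

*Proof.* Put $u_x=G_r^xv$ and $\xi_x=Ku_x$. These decay geometrically in $x$, so all sums below converge absolutely. By (4.3),
$$
u_{x+1}(J)=r\,\mathbb E[u_{x+A}(J')\mid J]=r\,\mathbb E[\xi_{x+A}\mid J].\tag{4.5}
$$
Thus $\|u_{x+1}\|^2\le|r|^2\,\mathbb E|\xi_{x+A}|^2$. Summing over $x\ge0$ gives
$$
\sum_{x\ge0}\big(\|u_x\|^2-|r|^2\,\mathbb E|\xi_x|^2\big)\le\|v\|^2-|r|^2\,\mathbb E\sum_{y<A}|\xi_y|^2 .\tag{4.6}
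$$
This settles the case $|r|<1$.

For $r=1$, take expectations in (4.5) and sum over $x$ to get $\mu v=\mathbb E\sum_{y<A}\xi_y$. By the Cauchy–Schwarz inequality,
$$
|\mu v|^2\le\rho\,\mathbb E\sum_{y<A}|\xi_y|^2 .
$$
As $\rho<1$, the right side of (4.6) is at most $\|v\|^2-|\mu v|^2=\|Qv\|^2$. ∎

**Step 3: From powers to eigenvalues.**

We use Weyl's inequality [13, Theorem 3.3.2]: for a square matrix, the product of the $m$ largest moduli of eigenvalues is at most the product of the $m$ largest singular values.

**Proposition 6.** *Let $\Gamma$ be an operator of spectral radius less than one on a finite-dimensional Hilbert space $V$. Let $L$ be a contraction from $V$ to a Hilbert space, with singular values $s_1\ge s_2\ge\cdots$. Suppose that*
$$
\sum_{x\ge0}\big(\|\Gamma^xv\|^2-\|L\Gamma^xv\|^2\big)\le\|v\|^2\qquad(v\in V).
$$
*Then the product of the $m$ largest moduli of eigenvalues of $\Gamma$ is at most $s_1\cdots s_m$.*

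*Proof.* For $\varepsilon>0$ define a Hilbert norm by
$$
\|v\|_\varepsilon^2=\sum_{x\ge0}\big((1+\varepsilon)\|\Gamma^xv\|^2-\|L\Gamma^xv\|^2\big).
$$
With $b=\sum_x\|\Gamma^x\|^2$, we have $\|v\|_\varepsilon^2\le(1+b\varepsilon)\|v\|^2$. Also $\|\Gamma v\|_\varepsilon^2\le\|v\|_\varepsilon^2-(\|v\|^2-\|Lv\|^2)$. Hence, for $v\neq0$,
$$
\frac{\|\Gamma v\|_\varepsilon^2}{\|v\|_\varepsilon^2}\le1-\frac{1-\|Lv\|^2/\|v\|^2}{1+b\varepsilon}\le\frac{\|Lv\|^2}{\|v\|^2}+b\varepsilon .
$$
By the min–max principle, the $k$th singular value of $\Gamma$ in the new norm is at most $(s_k^2+b\varepsilon)^{1/2}$. Apply Weyl's inequality and let $\varepsilon\downarrow0$. ∎

*Proof of Theorem 2.* For $|r|<1$ we have $V=H$. The operator $K$ fixes constants and preserves means, so its singular values on $H$ are $1,\kappa_1,\dots,\kappa_{N-1}$. Propositions 4–6, with $\Gamma=G_r$ and $L=rK$, give (4.2).

For $r=1$ the space $V$ contains no nonzero constant, so $\|Qv\|$ is a Hilbert norm on $V$. In this norm, $L=KQ|_V$ is a contraction whose $k$th singular value is at most $\kappa_k$. Since
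$$
\|Qu\|^2-\|KQu\|^2=\|u\|^2-\|Ku\|^2,
$$
Propositions 4–6 give (4.1).

The statements for $\hat K$ follow from (2.3). The last assertion is the case $m=1$ of (4.2). ∎

## 5 The stationary queue length distribution at departure epochs

We return to a general type space. Assume that either $\kappa<1$, and put $R=\kappa$, or that the model is Poisson with $\omega<1$, and put $R=(1-\gamma^2/64)^{1/2}$. By Theorem 1, the operator
$$
C=\frac1{2\pi\mathrm i}\oint_{|z|=s}M(z)^{-1}\,dz,\qquad R<s<1,\tag{5.1}
$$
is well defined and does not depend on $s$. Let $C_0=QC|_{H_0}$.

**Theorem 3.** *Let $\rho<1$. Under either of the two assumptions above, $C_0$ is invertible on $H_0$ and $\|C_0^{-1}\|\le2$. The chain $(X_n,J_{n+1})$ has exactly one stationary law with type marginal $\mu$. If $(X,J)$ has this law, then $\mathbb P(X=0)=(1-\rho)/\mathbb E[B]$. The law $\nu$ of $J$ given $X=0$ is determined by*
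$$
\nu v=\mu v-\mu\,C\,C_0^{-1}Qv,\qquad v\in H,\tag{5.2}
$$
*and*
$$
\mathbb E[z^Xv(J)]=\frac{1-\rho}{\mathbb E[B]}\,(B(z)-1)\;\nu A(z)M(z)^{-1}v,\qquad R<|z|<1 .\tag{5.3}
$$

*Proof.* **Step 1: Invertibility of $C_0$.** We show that
$$
\operatorname{Re}\langle Ch,h\rangle\ge\tfrac12\|h\|^2,\qquad h\in H_0 .\tag{5.4}
$$
Reversal replaces $C$ by $C^*$ and does not affect (5.4). We may therefore assume that (3.6) holds on the annulus.

Let $h\in H_0$, $|z|=s$ and $v=M(z)^{-1}h$. Since $h(J)=\mathbb E[zv(J)-z^Av(J')\mid J]$, we have $\Phi(v)\ge\|h\|^2$. As $h$ is orthogonal to the constants, (3.2) and (3.6) give
$$
2\operatorname{Re}\langle zv,h\rangle\ge\Phi(v)-\delta\|w\|^2\ge(1-\delta/g)\|h\|^2 .
$$
The operator $C$ is the average of $zM(z)^{-1}$ over the circle $|z|=s$, and in both cases $\delta/g\to0$ as $s\uparrow1$. This proves (5.4). The Lax–Milgram lemma then gives invertibility and $\|C_0^{-1}\|\le2$.

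**Step 2: Existence of a stationary law.** Under either assumption $\omega<1$, so $P$-invariant functions in $H$ are constant. The transitions of the chain $(A_n,B_n,J_{n+1})$ depend only on its last coordinate. Its stationary version is therefore ergodic, and we extend it to negative times.

Start (2.1) from $X_0=0$, with $J_1$ of law $\mu$. If $m\le n$ is the last index with $X_{m-1}=0$, then $X_n=B_m+\sum_{l=m}^n(A_l-1)$. So every $X_n$ is stochastically smaller than
$$
\sup_{m\le0}\Big(B_m+\sum_{l=m}^0(A_l-1)\Big).
$$
This is finite almost surely, by the ergodic theorem, $\rho<1$ and $\mathbb E[B]<\infty$. Hence $(X_n)$ is tight.

The measures $\mathbb P(X_n=k,J_{n+1}\in\cdot)$ have $\mu$-densities that are nonnegative and sum to one over $k$. Along a subsequence, their Cesàro averages converge weakly in $H$ for every $k$. By tightness the limits again sum to one. They satisfy the balance equations, because level $k$ can be entered only from the finitely many levels $0,\dots,k+1$.

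**Step 3: The formulas.** Take any stationary law with type marginal $\mu$, and define $f(z)v=\mathbb E[z^Xv(J)]$. This is a bounded functional on $H$, analytic in $|z|<1$. As in [1], the recursion (2.1) gives
$$
f(z)M(z)=(B(z)-1)f(0)A(z).\tag{5.5}
$$
Apply this to $v=1$, divide by $z-1$, and let $z\uparrow1$. Dominated convergence yields $1-\rho=\mathbb E[B]\,\mathbb P(X=0)$. Equation (5.3) now follows from (5.5).

Substituting $A(z)=zI-M(z)$ in (5.5), we find on the annulus
$$
f(0)M(z)^{-1}=\frac{f(z)+(B(z)-1)f(0)}{z\,(B(z)-1)} .
$$
The right side is analytic in the whole open disc, because $B(0)=0$ and $|B(z)|<1$ there. Cauchy's theorem gives $\nu C=0$.

For $v\in H$, put $h=C_0^{-1}Qv$. Then $Ch=v-\mu v+\mu Ch$, and applying $\nu$ gives (5.2). Formulas (5.2) and (5.3) determine the law, so it is unique. ∎

## 6 Poisson batch arrivals: uniform estimates

In this section the implied constants in $O(\cdot)$ are absolute.

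**Corollary 1.** *Consider the Poisson model with $\rho<1$ and $\omega<1$.*

*(a) $\|d\nu/d\mu-1\|=O(\gamma^{-6})$.*

*(b) Let $0<\varepsilon<1$. There is a circle, depending only on $\gamma$, on which the trapezoidal rule for (5.1) with $O(\gamma^{-2}\log(2/(\gamma\varepsilon)))$ nodes, followed by (5.2), gives $d\nu/d\mu$ with error at most $\varepsilon$ in $H$.*

*(c) If $A$ and $B$ have finite second moments, then*
$$
\mathbb E[X]=\frac\rho2+\frac{\Sigma^2}{2(1-\rho)}+\frac{\mathbb E[B(B-1)]}{2\mathbb E[B]}+O\big(\gamma^{-7}\sqrt{\operatorname{Var}A}\,\big),
$$
*where $\Sigma^2=\operatorname{Var}A+2\sum_{k\ge1}\operatorname{Cov}(A_1,A_{1+k})$ is computed in stationarity.*

The proof of (c) uses the Poisson equation, a standard device for modulated queues (see, for example, [14]). The point of (c) is that the remainder is bounded independently of the type space and does not blow up as $\rho\uparrow1$.

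*Proof.* Let $s_1^2=1-\gamma^2/64$ and $s_2^2=1-\gamma^2/128$. Since $|1-z|\ge(1-|z|^2)/2$, Theorem 1(b) bounds $\|M(z)^{-1}\|$ on $s_1\le|z|\le s_2$ by a number $\Lambda=O(\gamma^{-6})$. Thus $\|C\|\le\Lambda$, and (5.2) gives $|\nu v-\mu v|\le2\Lambda\|v\|$. This is (a).

For (b), take $s=\sqrt{s_1s_2}$ and $q=\sqrt{s_1/s_2}$, so that $q^4\le1-\gamma^2/128$. By Cauchy's estimates, the Laurent coefficients $D_k$ of $zM(z)^{-1}$ satisfy $\|D_k\|s^k\le\Lambda q^{|k|}$. We have $C=D_0$, while the rule with $n$ nodes returns $\sum_kD_{kn}s^{kn}$. Its error is at most $e_n=2\Lambda q^n/(1-q^n)$.

If $e_n\le1/4$, the perturbed $C_0$ has an inverse of norm at most $4$, within distance $8e_n$ of $C_0^{-1}$. The error in (5.2) is then at most $(4+8\Lambda)e_n\|v\|$, which proves (b).

For (c), let $u\in H_0$ solve $((I-P)u)(J)=\mathbb E[A\mid J]-\rho$. Since $\omega<1$, the spectral radius of $P|_{H_0}$ is less than one, and the Neumann series for $u$ converges. We have
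$$
\|u\|\le\frac{\sqrt{\operatorname{Var}A}}{1-\omega},\qquad \Sigma^2=\operatorname{Var}A+2\,\mathbb E[Au(J')].
$$
Apply (5.5) at $z=1+x$ to $v=1+xu$, and let $x\uparrow0$. Use dominated convergence and the relation $\mathbb E[A+u(J')\mid J]=\rho+u(J)$. The left side of (5.5) is
$$
x(1-\rho)\,\mathbb E[z^X]-x^2\big(\tfrac12\mathbb E[A(A-1)]+\mathbb E[Au(J')]\big)+o(x^2),
$$
and the right side is
$$
x(1-\rho)+x^2(1-\rho)\Big(\frac{\mathbb E[B(B-1)]}{2\mathbb E[B]}+\rho+\nu u\Big)+o(x^2).
$$
Now $(\mathbb E[z^X]-1)/x\to\mathbb E[X]$ and $\mathbb E[A(A-1)]=\operatorname{Var}A-\rho(1-\rho)$. This gives the stated formula with remainder $\nu u$. Finally, $|\nu u|\le2\Lambda\|u\|$ and $1-\omega\ge\gamma/2$. ∎

## 7 Examples

### 7.1 Example 1: the radius $\kappa$ and the product inequalities are sharp

Let $P$ be finite, irreducible, aperiodic and reversible, and fix $\rho\in(0,1)$. Take batches of constant size $b$ and constant service times $\rho/(\lambda b)$. The $\kappa_k$ are then the moduli of the eigenvalues of $P|_{H_0}$. As $b\to\infty$,
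$$
A(z)=e^{-\rho(1-z^b)/b}\,P\longrightarrow P
$$
uniformly on the closed disc. By Hurwitz's theorem, the zeros $z_k$ converge to the eigenvalues of $P|_{H_0}$, and the $z_k(r)$ to those of $rP$. All the inequalities (4.1) and (4.2) therefore become equalities in the limit, at every fixed load.

### 7.2 Example 2: the square in Theorem 1(b) is needed

Fix $\rho\in(0,1)$. Let $S=\mathbb Z/N\mathbb Z$ with $N\ge3$, and put $\varepsilon=2\rho/(N-1)$. Independently of $J$, let $U$ be uniform on $\{0,\dots,N-1\}$ with probability $\varepsilon$, and zero otherwise. Take single arrivals, service time $U/\lambda$, and $J'=J+U-1$.

The load is $\mathbb E[U]=\rho$. On $H_0$, the operator $P$ is $1-\varepsilon$ times a cyclic shift. Hence $\omega=\sigma=1-\varepsilon$, and $\gamma\sim4\rho/N$ as $N\to\infty$.

Put $\theta=2\pi/N$, $\zeta=e^{\mathrm i\theta}$ and $v(j)=\zeta^{-j}$. Then $A(z)v=\zeta\,\mathbb E[(e^{z-1}/\zeta)^U]\,v$. So $z=\zeta(1+\theta^2y)$ is a zero of $\det M$ whenever
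$$
y=\theta^{-2}\Big(\mathbb E\big[e^{U(\zeta-1-\mathrm i\theta+\zeta\theta^2y)}\big]-1\Big).
$$
We have $\zeta-1-\mathrm i\theta=-\theta^2/2+O(\theta^3)$, $U<N$ and $\mathbb E[U^2]\le N$. The right side therefore converges to $\rho(y-\frac12)$, locally uniformly in $y$. By Hurwitz's theorem there are solutions $y_N\to-\rho/(2(1-\rho))$. The corresponding zeros satisfy
$$
1-|z|^2\sim\frac{\rho\,\theta^2}{1-\rho}\sim\frac{\pi^2}{4\rho(1-\rho)}\,\gamma^2 .
$$

Thus $\gamma^2$ is the correct order in Theorem 1(b), although we do not claim that the constant $1/64$ is optimal. The example also shows that the bound $|z|\le\sigma$ can fail when the service time and the next type are conditionally dependent.

### 7.3 Example 3: the hypotheses of Theorem 1(b)

Aperiodicity cannot be dropped. In a finite Poisson model, let $P$ have period $d\ge2$ and let $B=d$. For each $d$th root of unity $\zeta$, the matrix $A(\zeta)=P$ has eigenvalue $\zeta$, so $\det M(\zeta)=0$. In agreement with [11], the count in [1, Proposition 6] therefore needs an assumption that excludes periodic cases. Theorem 2(a) gives two such assumptions.

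The Poisson structure cannot be dropped either. Take two types with all $P_{ij}=\frac12$, so that $\omega=\sigma=0$. Let $A=0$ if $J'\ne J$. If $J'=J$, let $A=0$ with probability $\eta\in(0,1)$, and $A=1$ otherwise. Then $\rho<\frac12$, and $M(z)$ annihilates $(1,-1)^{\mathsf T}$ at
$$
z=-\frac{1-\eta}{1+\eta}.
$$
This zero approaches the unit circle as $\eta\downarrow0$. In the general model, no zero-free annulus can therefore be given in terms of $P$ alone.
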